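\documentclass[a4paper]{scrartcl}
\setkomafont{disposition}{\normalfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\Cech}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ball}{\overline{B}}
\newcommand{\ochi}{\overline{\chi}}
\newcommand{\obeta}{\overline{\beta}}

\title{Why Does the Expected Euler Characteristic Curve Determine the Excess Mass?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the \v{C}ech complex on $n$ points drawn from a distribution $F$ on $\R^d$ with bounded density $f$.
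By a theorem of Fleckenstein and Hellmer, its expected Euler characteristic curve in the thermodynamic limit determines, and is determined by, the excess mass transform of $f$.
We give a short proof starting from the definitions.
Counting simplices shows that the curve is a power series whose $k$th coefficient is the $k$th moment of $f(X)$, $X\sim F$, times a universal constant.
Up to sign and normalization, this constant is the volume of a set with interior points, so it is not zero.
Hence the curve determines all moments of the bounded variable $f(X)$, and with them its law.
No Morse theory, Laplace transform or differential equation is needed.
The same count gives the part of the theorem that concerns persistent Betti numbers.
\end{abstract}

\section{Introduction}

In topological data analysis, a point cloud is often summarized by the Euler characteristic of its \v{C}ech complex, viewed as a function of the radius.
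Suppose that the cloud is a sample of size $n$ from a distribution on $\R^d$, and that the radii $r_n$ satisfy $n\omega_d r_n^d\to\Lambda\in(0,\infty)$, with $\omega_d$ denoting the volume of the unit ball.
In this \emph{thermodynamic limit}, the expected Euler characteristic per point converges to a function of $\Lambda$.
For applications such as goodness-of-fit testing \cite{DHST}, one wants to know which distributions this function can tell apart.

The answer is the main theorem of Fleckenstein and Hellmer \cite[Theorem 1.1]{FH}; the notation is explained in Section~\ref{sec:background}.

\begin{theorem}\label{thm:main}
For probability distributions $F$ and $G$ on $\R^d$ with bounded Lebesgue densities $f$ and $g$, each of the conditions below implies the other three.
\begin{enumerate}[i)]
\item Excess mass: $\hat f(t)=\hat g(t)$ for every $t>0$.
\item Density values: $f(X)$ and $g(Y)$ have the same law, where $X\sim F$ and $Y\sim G$.
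\item Persistent Betti numbers: $\obeta_q^{s,t}(F)=\obeta_q^{s,t}(G)$ for every $q\ge0$ and $0<s<t$.
\item Euler characteristic: $\ochi_F(\Lambda)=\ochi_G(\Lambda)$ for every $\Lambda>0$.
\end{enumerate}
\end{theorem}

The chain from i) to iv) goes back to Vishwanath et al.\ \cite{VFKS}, and the contribution of \cite{FH} is iv)~$\Rightarrow$~i).
The argument in \cite{FH}, which is the only one we know of, rests on two Morse-theoretic results: a formula for the limiting numbers of critical points \cite{BM}, and the fact that the curve of the uniform distribution is $e^{-\Lambda}$ times a polynomial \cite{BW}.
From these it derives an integral transform, then a differential equation for the Laplace transform of the distributional derivative $\hat f'$, and then initial values for that equation.

We replace all of these steps by one observation.
If the Euler characteristic is expanded by simplices instead of critical points, then each power $\Lambda^k$ receives a contribution from a single dimension, namely from the $k$-simplices.
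Nothing can cancel, so every moment of $f(X)$ can be read off from the curve.
The complete proof of iv)~$\Rightarrow$~i) consists of the expansion (Theorem~\ref{thm:series}) and a comparison of coefficients (Theorem~\ref{thm:unique}).
Its tools are dominated convergence, continuity of translations in $L^1$, and the Weierstrass approximation theorem.
It applies unchanged to other norms and to Vietoris--Rips complexes.
So that no part of Theorem~\ref{thm:main} rests on a quoted limit theorem, Section~\ref{sec:betti} derives the implications involving iii) from the same count.

The ingredients have a history, and we do not claim the expansion as new.
The asymptotics of simplex counts follow the pattern of subgraph counts in \cite[Chapter 3]{Penrose}; see \cite[Proposition 3.3]{GTT} for \v{C}ech complexes.
Their alternating sum was computed on the torus by Decreusefond et al.\ \cite{DFRV}, and for Poisson samples from bounded densities by Thomas and Owada \cite[Proposition 3.1 and Remark 3.4]{TO}; see also \cite{Thomas}.
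Fleckenstein and Hellmer mention this series when they discuss other norms.
Their Lemma 4.2 and the remark after it also relate the derivatives of $\ochi_F$ at $0$ to the integrals $\int f^{k+1}$, but they use these derivatives only as initial values.
What we add is that the constants in this relation are visibly non-zero for every $k$, so that the classical uniqueness in Hausdorff's moment problem finishes the proof.

Section~\ref{sec:betti} borrows the method of cutting space into cubes and bounding the error by simplex counts from the laws of large numbers for Betti numbers \cite{YSA,Trinh,HST,GTT}.
We combine it with two standard devices: a random shift of the grid, and inclusion--exclusion in the spirit of factorial moment expansions \cite{Bla}.

\section{Background}\label{sec:background}

From now on, $F$ is a distribution on $\R^d$ with density $f$, we assume $M=\|f\|_\infty<\infty$, and $X\sim F$.

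\begin{definition}
The \emph{excess mass transform} of $f$ and the \emph{moments} of $f(X)$ are
\[
\hat f(t)=\int_{\{f\ge t\}}f(x)\dd x=\mathbb{P}(f(X)\ge t),
\qquad
m_k(f)=\E[f(X)^k]=\int_{\R^d}f(x)^{k+1}\dd x .
\]
\end{definition}

Thus $\hat f$ is the tail function of the non-negative variable $f(X)$, and conditions i) and ii) say the same thing.

The sample $X_n$ may be either a set of $n$ independent points with law $F$, or a Poisson process of intensity $nf$.
Both consist of independent points with law $F$, whose number is $n$ or Poisson with mean $n$, respectively.
Therefore, for a bounded measurable function $\varphi$ of $(k+1)$-point sets,
\begin{equation}\label{eq:count}
\E\sum_{\substack{\sigma\subseteq X_n\\|\sigma|=k+1}}\varphi(\sigma)
=\frac{\theta_{n,k}\,n^{k+1}}{(k+1)!}\int_{(\R^d)^{k+1}}\varphi(\{x_0,\dots,x_k\})\prod_{i=0}^k f(x_i)\dd x_0\cdots\mathrm{d}x_k .
\end{equation}
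The factor in front is $\E\binom{|X_n|}{k+1}$, so $\theta_{n,k}=n(n-1)\cdots(n-k)/n^{k+1}$ in the first model and $\theta_{n,k}=1$ in the second.
We only use that $0\le\theta_{n,k}\le1$ and that $\theta_{n,k}\to1$ as $n\to\infty$.

For a finite set $P\subset\R^d$, the \emph{\v{C}ech complex} $\Cech_r(P)$ consists of the non-empty sets $\sigma\subseteq P$ for which the closed balls $\ball_r(x)$, $x\in\sigma$, have a common point.
Its \emph{Euler characteristic} is $\chi(\Cech_r(P))=\sum_{\sigma\in\Cech_r(P)}(-1)^{|\sigma|-1}$.
For $0<s\le t$, the \emph{persistent Betti number} $\beta_q^{s,t}(P)$ is the rank of the map $H_q(\Cech_s(P))\to H_q(\Cech_t(P))$ induced by inclusion, with coefficients in any fixed field.

\begin{definition}\label{def:limits}
The \emph{expected Euler characteristic curve} and the \emph{expected persistent Betti numbers} of $F$ in the thermodynamic limit are
\begin{align*}
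\ochi_F(\Lambda)&=\lim_{n\to\infty}n^{-1}\,\E\,\chi(\Cech_{r_n}(X_n)),
&&\text{where } n\omega_d r_n^d\to\Lambda\in(0,\infty),\\
\obeta_q^{s,t}(F)&=\lim_{n\to\infty}n^{-1}\,\E\,\beta_q^{s,t}(X_n/r_n),
&&\text{where } n r_n^d\to1 .
\end{align*}
We also set $\ochi_F(0)=1$.
\end{definition}

The existence of these limits is part of what we prove.
The second one is written $\E[\beta_q^{s,t}(F)]$ in \cite{FH}; another positive limit of $nr_n^d$ would merely rescale $s$ and $t$.

\section{A Power Series Formula}

We begin with the idea.
A $k$-simplex near a point $x$ requires $k+1$ sample points there, which contributes the factor $f(x)^{k+1}$.
After rescaling, their relative positions must lie in the set
\[
A_k=\bigl\{(y_1,\dots,y_k)\in(\R^d)^k:\ \ball_1(0)\cap\ball_1(y_1)\cap\dots\cap\ball_1(y_k)\ne\emptyset\bigr\},
\]
which does not depend on $f$.
Put $c_0=1$ and $c_k=\omega_d^{-k}\operatorname{vol}(A_k)$ for $k\ge1$.

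\begin{theorem}\label{thm:series}
We have $c_k\ge1$ for all $k$, and for every $\Lambda>0$,
\begin{equation}\label{eq:series}
\ochi_F(\Lambda)=\sum_{k=0}^\infty\frac{(-1)^k c_k}{(k+1)!}\,m_k(f)\,\Lambda^k ,
\end{equation}
where the series converges absolutely.
\end{theorem}

We carry out the count for general weights, since this costs nothing and will be reused in Section~\ref{sec:betti}.
A \emph{local weight} is a measurable, translation invariant, real function $h$ of non-empty finite sets $\sigma\subset\R^d$ such that, for some constants $C$ and $R$,
\[
|h(\sigma)|\le C^{|\sigma|}\ \text{ for all }\sigma,
\qquad
h(\sigma)=0\ \text{ if }\operatorname{diam}\sigma>R .
\]
We abbreviate $h(0,y)=h(\{0,y_1,\dots,y_k\})$ and put $c_k(h)=\omega_d^{-k}\int_{(\R^d)^k}h(0,y)\dd y$, read as $h(\{0\})$ for $k=0$.

\begin{lemma}\label{lem:count}
If $h$ is a local weight and $\Lambda_n=n\omega_d r_n^d\to\Lambda\in(0,\infty)$, then
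\[
\lim_{n\to\infty}\frac1n\,\E\sum_{\emptyset\ne\sigma\subseteq X_n}h(\sigma/r_n)
=\sum_{k=0}^\infty\frac{c_k(h)}{(k+1)!}\,m_k(f)\,\Lambda^k ,
\]
where the series converges absolutely.
\end{lemma}

\begin{proof}
Substitute $x_0=x$ and $x_i=x+r_ny_i$ in \eqref{eq:count}.
The contribution of the sets with $k+1$ points to the normalized expectation becomes
\[
T_{n,k}=\frac{\theta_{n,k}\,\Lambda_n^k}{(k+1)!\,\omega_d^{k}}\int_{(\R^d)^k}h(0,y)\,\Phi_k(r_ny)\dd y,
\qquad
\Phi_k(y)=\int_{\R^d}f(x)\prod_{i=1}^kf(x+y_i)\dd x .
\]
Here $0\le\Phi_k\le M^k$ and $\Phi_k(0)=m_k(f)$.
Changing one factor at a time and using the continuity of translations in $L^1$, we get
\[
|\Phi_k(y)-\Phi_k(0)|\le M^k\sum_{i=1}^k\|f(\cdot+y_i)-f\|_1\longrightarrow0\qquad\text{as }y\to0 .
\]
The function $h(0,\cdot)$ is bounded by $C^{k+1}$ in absolute value and vanishes outside $\ball_R(0)^k$.
Since $r_n\to0$, bounded convergence shows that $T_{n,k}$ tends to the $k$th term of the series.
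The same bounds give
\begin{equation}\label{eq:majorant}
|T_{n,k}|\le\frac{C\,(CR^dM\sup_j\Lambda_j)^k}{(k+1)!},
\end{equation}
which is summable in $k$ and independent of $n$.
As \eqref{eq:majorant} also holds for the weight $|h|$, the normalized expectation equals $\sum_kT_{n,k}$, and we may pass to the limit term by term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
If $|y_i|\le1$ for all $i$, then every ball $\ball_1(y_i)$ contains the origin.
Hence $A_k\supseteq\ball_1(0)^k$, that is, $c_k\ge1$.

Let $\iota(\sigma)$ be $1$ if the closed unit balls centred at the points of $\sigma$ have a common point, and $0$ otherwise.
Then $h(\sigma)=(-1)^{|\sigma|-1}\iota(\sigma)$ is a local weight with $C=1$, $R=2$ and $c_k(h)=(-1)^kc_k$.
By definition $\chi(\Cech_r(P))=\sum_{\emptyset\ne\sigma\subseteq P}h(\sigma/r)$, so Lemma~\ref{lem:count} gives \eqref{eq:series}.
\end{proof}

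\begin{remark}
For the uniform distribution $\mathcal U^d$ on the unit cube, all moments equal $1$.
So \eqref{eq:series} can be rewritten as $\ochi_F(\Lambda)=\E[\ochi_{\mathcal U^d}(\Lambda f(X))]$, which recovers the integral transform of \cite[Theorem 3.1]{FH}.
\end{remark}

\begin{example}
For $d=1$, a tuple $y$ lies in $A_k$ when $0,y_1,\dots,y_k$ fit into an interval of length $2$.
Each of the $k+1$ choices of the leftmost point accounts for volume $2^k=\omega_1^k$.
Thus $c_k=k+1$ and $\ochi_F(\Lambda)=\E[e^{-\Lambda f(X)}]$, in agreement with the known curve $\ochi_{\mathcal U^1}(\Lambda)=e^{-\Lambda}$.
\end{example}

\section{Recovery of Excess Mass}

We can now prove iv)~$\Rightarrow$~i).
The corresponding statement \cite[Theorem 4.1]{FH} carries a differentiability assumption at $0$, which by Theorem~\ref{thm:series} always holds.

\begin{theorem}\label{thm:unique}
If two distributions $F,G$ on $\R^d$ with bounded densities $f,g$ satisfy $\ochi_F(\Lambda)=\ochi_G(\Lambda)$ for all $\Lambda>0$, then $\hat f=\hat g$.
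\end{theorem}

\begin{proof}
The power series \eqref{eq:series} for $F$ and for $G$ agree on $(0,\infty)$, so they have the same coefficients.
Since $c_k\ne0$, we get $m_k(f)=m_k(g)$ for all $k\ge0$.
In other words, for $X\sim F$ and $Y\sim G$, the identity $\E[p(f(X))]=\E[p(g(Y))]$ holds for every polynomial $p$.
Both $f(X)$ and $g(Y)$ lie almost surely in the compact interval $[0,\max(\|f\|_\infty,\|g\|_\infty)]$.
By the Weierstrass approximation theorem, the identity extends to all continuous functions $p$ on this interval.
Hence $f(X)$ and $g(Y)$ have the same law, and their tail functions $\hat f$ and $\hat g$ coincide.
\end{proof}

The converse is immediate from \eqref{eq:series}.
This completes the proof that i), ii) and iv) are equivalent.
The argument also gives an inversion formula in every dimension:
\begin{equation}\label{eq:inversion}
m_k(f)=(-1)^k\,\frac{k+1}{c_k}\,\ochi_F^{(k)}(0).
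\end{equation}

\begin{example}
In the plane, comparing \eqref{eq:series} with the known curve $\ochi_{\mathcal U^2}(\Lambda)=(1-\Lambda)e^{-\Lambda}$ from \cite{MW} gives $c_k=(k+1)^2$.
Suppose that a bounded planar density has $\ochi_F(\Lambda)=e^{-\Lambda}$.
Then \eqref{eq:inversion} yields $m_k(f)=1/(k+1)$, so $f(X)$ is uniform on $[0,1]$ and $\hat f(t)=1-t$ on that interval.
In \cite[Section 4]{FH}, this example is solved by inverting a Laplace transform.
\end{example}

\begin{remark}
Theorem~\ref{thm:unique} can be strengthened in two ways without further work.
First, \eqref{eq:series} defines an entire function, so it suffices that the curves agree on some bounded infinite set.
Second, we used only that the simplex indicator $\iota$ is a local weight and that each $A_k$ has positive volume.
Both facts hold for the \v{C}ech and the Vietoris--Rips complex of an arbitrary norm on $\R^d$, where $A_k$ is again a bounded neighbourhood of the origin.
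\end{remark}

\begin{remark}
Two delicate points of the argument in \cite{FH} do not arise here.
In the differential equation used there, the coefficients of all derivatives vanish at the initial point $\Lambda=0$, so uniqueness does not follow directly from the Picard--Lindel\"of theorem.
Moreover, the initial values in \cite[Lemma 4.2]{FH} involve a division by $\ochi_{\mathcal U^d}^{(k)}(0)$.
Theorem~\ref{thm:series} shows that this number is $(-1)^kc_k/(k+1)\neq0$.
\end{remark}

\section{Invariance of Persistent Betti Numbers}\label{sec:betti}

It remains to include condition iii).
The implications ii)~$\Rightarrow$~iii)~$\Rightarrow$~iv) are quoted in \cite{FH} from \cite{VFKS}; we obtain them from the following statement.

\begin{theorem}\label{thm:betti}
Let $F$ be a distribution on $\R^d$ with bounded density $f$.
\begin{enumerate}[a)]
\item For $q\ge0$ and $0<s\le t$, the limit $\obeta_q^{s,t}(F)$ exists and depends on $F$ only through the sequence $(m_k(f))_{k\ge0}$.
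\item For $s>0$, we have $\displaystyle\ochi_F(\omega_ds^d)=\sum_{q\ge0}(-1)^q\lim_{t\downarrow s}\obeta_q^{s,t}(F)$.
\end{enumerate}
\end{theorem}

The plan is to approximate $\beta_q^{s,t}$ by sums of local weights and to apply Lemma~\ref{lem:count}.
The error is controlled by a standard estimate, compare \cite[Lemma 2.11]{HST}.
For finite simplicial complexes $K\subseteq L$, let $\beta_q(K,L)$ be the rank of $H_q(K)\to H_q(L)$.

\begin{lemma}\label{lem:delete}
If $K'\subseteq K$ and $L'\subseteq L$ are subcomplexes with $K'\subseteq L'$, then
\[
|\beta_q(K,L)-\beta_q(K',L')|\le|K\setminus K'|+|L\setminus L'| .
\]
\end{lemma}

\begin{proof}
In terms of cycles and boundaries, $\beta_q(K,L)=\dim(Z_q(K)+B_q(L))-\dim B_q(L)$.
The subspace $Z_q(K')\subseteq Z_q(K)$ has codimension at most $|K\setminus K'|$, and $B_q(L')\subseteq B_q(L)$ has codimension at most $|L\setminus L'|$.
On passing to $(K',L')$, each of the two dimensions therefore drops by an amount between $0$ and $|K\setminus K'|+|L\setminus L'|$.
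\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:betti}]
Write $P_n=X_n/r_n$, where $nr_n^d\to1$, and let $|\Cech_t(P)|$ be the total number of simplices of $\Cech_t(P)$.
Lemma~\ref{lem:count}, applied to the weight $\iota$ and the radii $tr_n$, shows that
\[
N(t)=\lim_{n\to\infty}n^{-1}\,\E|\Cech_t(P_n)|
\]
is an everywhere convergent power series in $t^d$.
In particular, $N$ is finite and continuous.

a) Abbreviate $b=\beta_q^{s,t}$, with $b(\emptyset)=0$.
By inclusion--exclusion,
\[
b(P)=\sum_{\emptyset\ne\sigma\subseteq P}u(\sigma),
\qquad\text{where}\quad
u(\sigma)=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma\setminus\tau|}\,b(\tau).
\]
The function $u$ is measurable and translation invariant, and $|u(\sigma)|\le3^{|\sigma|}$ because $0\le b(\tau)\le2^{|\tau|}$.
To make it local, partition $\R^d$ into a grid of half-open cubes $Q$ of side $\ell$, shifted by a uniformly random vector $z\in[0,\ell)^d$.
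A set $\sigma$ whose widths in the coordinate directions are $w_1,\dots,w_d$ lies in a single cube with probability
\[
p_\ell(\sigma)=\prod_{j=1}^d\max(0,1-w_j/\ell).
\]
Hence $h_\ell=u\,p_\ell$ is a local weight, and
\[
\sum_{\emptyset\ne\sigma\subseteq P}h_\ell(\sigma)=\E_z\sum_Q b(P\cap Q).
\]
Homology is additive over disjoint unions, so $\sum_Qb(P\cap Q)=\beta_q(K',L')$, where $K'$ and $L'$ arise from $\Cech_s(P)$ and $\Cech_t(P)$ by deleting all simplices with vertices in more than one cube.
A simplex of either complex has diameter at most $2t$, so it is deleted with probability at most $2td/\ell$.
By Lemma~\ref{lem:delete},
\[
\Bigl|\,b(P)-\sum_{\emptyset\ne\sigma\subseteq P}h_\ell(\sigma)\Bigr|\le\frac{4td}{\ell}\,|\Cech_t(P)| .
\]
Now take $P=P_n$, and let $a_\ell$ be the limit that Lemma~\ref{lem:count} provides for $h_\ell$ and $\Lambda=\omega_d$.
Both the upper and the lower limit of $n^{-1}\E\,b(P_n)$ lie within $4td\,N(t)/\ell$ of $a_\ell$.
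Letting $\ell\to\infty$, we see that $\obeta_q^{s,t}(F)$ exists and equals $\lim_{\ell\to\infty}a_\ell$.
Each $a_\ell$ depends on $F$ only through the moments $m_k(f)$, which proves a).

b) Lemma~\ref{lem:delete} with $K=K'=L'=\Cech_s(P_n)$ and $L=\Cech_t(P_n)$ gives
\[
|\obeta_q^{s,t}(F)-\obeta_q^{s,s}(F)|\le N(t)-N(s)\longrightarrow0\qquad\text{as }t\downarrow s .
\]
In the Euler--Poincar\'e formula $\chi(\Cech_s(P_n))=\sum_q(-1)^q\beta_q^{s,s}(P_n)$, take expectations, divide by $n$ and let $n\to\infty$.
This can be done term by term: $\beta_q^{s,s}(P_n)$ is at most the number of $q$-simplices, so \eqref{eq:majorant} for the weight $\iota$ and the radii $sr_n$ is a summable majorant.
We obtain $\ochi_F(\omega_ds^d)=\sum_q(-1)^q\obeta_q^{s,s}(F)$, and b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw i)~$\Leftrightarrow$~ii) in Section~\ref{sec:background}.
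Equal laws have equal moments, so Theorem~\ref{thm:betti}~a) gives ii)~$\Rightarrow$~iii).
Part b) gives iii)~$\Rightarrow$~iv), and Theorem~\ref{thm:unique} gives iv)~$\Rightarrow$~i).
\end{proof}

\section{Outlook}

We end with two questions that the moment argument does not answer.

The first concerns unbounded densities.
Boundedness served to sum the series \eqref{eq:series} and to pass from moments to laws.
Without it the moments may be infinite, or fail to determine the law, and one would have to look beyond the Taylor coefficients at $0$.

The second, raised in \cite{FH}, is whether the fluctuations of the Euler characteristic also determine the excess mass.
The limiting variance in \cite[Proposition 3.1]{TO} is again a power series whose coefficients are universal multiples of the moments $m_k(f)$.
The multipliers, however, are alternating sums of volumes rather than single volumes.
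To repeat the proof of Theorem~\ref{thm:unique}, one would need to know that they do not vanish.

\end{document}
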